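# Negative Movement along Every Subsequence: Stable No-Regret Learning and Fast Rates in Recurring and Contextual Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-variation bounds and fast rates in games rely on a negative term that penalizes movement between consecutive rounds. This term gives no control when the useful information is old, as happens when losses recur in an arbitrary order or depend on a context. We show that a gradient correction can supply *any* negative term whose expectation is bounded on martingales. It follows that an optimistic learner can keep its regret bound while its squared movement along *every subsequence* of rounds is $O(\log T\log\log T)$, whatever the losses. Online gradient descent can have movement $\Omega(\sqrt T)$ in this sense, and every deterministic learner with comparable regret needs $\Omega(\log T)$. In smooth general-sum $n$-player games, a player whose $K$ losses recur in any order then has regret $O(\sqrt{nK\log T\log\log T})$, however the other players' losses vary. For deterministic no-regret dynamics this is tight up to the iterated logarithm. In parametric contextual games with adversarial contexts, we reduce each player's policy regret from $O(\sqrt T)$ to polylogarithmic.

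## 1 Introduction

In online convex optimization, a learner picks $x_t$ in a compact convex set $\mathcal X\subseteq\mathbb R^d$ at each round $t\in[T]$. It suffers a convex loss $f_t(x_t)$ and sees $g_t=\nabla f_t(x_t)$. Its performance is measured by
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$
An optimistic learner also receives a prediction $m_t$ of $g_t$, and its regret scales with $(\sum_t\|g_t-m_t\|^2)^{1/2}$. For smooth losses, the choice $m_t=g_{t-1}$ gives regret $O(\sqrt{1+V_T})$, where $V_T=\sum_t\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ is the gradient variation (Chiang et al., 2012). The same choice gives fast rates in games (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015).

Both results need a negative multiple of $S_T=\sum_t\|x_t-x_{t-1}\|^2$ in the regret bound. Yu and Zhao (2026) showed that any optimistic algorithm acquires this term when $\gamma(x_t-x_{t-1})$ is added to its gradient. We ask which other negative terms a correction can produce. Two problems motivate the question.

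**Stability of No-Regret Learning.** A prediction built from an old observation is inaccurate by the distance travelled since that observation. The relevant measure of movement is then the *2-variation*, the case $p=2$ of
$$\mathrm{Var}_p(x_{1:T})=\max_{1\le t_0<\dots<t_l\le T}\ \sum_{k=1}^{l}\|x_{t_k}-x_{t_{k-1}}\|^p .$$
A bound on $S_T$ says little about it. Gradient descent with step size $1/\sqrt T$ has $S_T=O(1)$. If the gradient changes sign every $\sqrt T$ rounds, however, its iterates make $\Omega(\sqrt T)$ trips of constant length.

**Recurring and Contextual Games.** In a fixed general-sum game, self-play achieves individual regret $O(\log T)$ for convex games (Farina et al., 2022). For finite games it achieves $O(1)$ (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026). Guarantees for time-varying games depend on how much the game changes over time (Zhang et al., 2022; Anagnostides et al., 2023). They give nothing better than $O(\sqrt T)$ when two games alternate.

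If everyone knows which of $K$ games comes next, each player can keep one learner per game, as in Capitaine et al. (2025). This multiplies the bound by $K$. It does not apply when each player knows only its own situation. Nor does it help in contextual games (Sessa et al., 2020) where a context never repeats. To our knowledge, no bound polylogarithmic in $T$ was known in these two cases.

**Our Contributions.** Write $\ell_T=\log T\log\log T$.

- **A characterization.** The least cost of producing a negative term $\Psi$ by a correction equals the largest expectation of $\Psi$ on a martingale in $\mathcal X$ (Proposition 1).
- **Stability at no cost in regret.** An optimistic algorithm can be modified so that $\mathrm{Var}_2=O(\ell_T)$ on every input, while its regret bound grows by an additive constant (Corollary 1). An efficient black-box version achieves $O(\log^2T)$ (Theorem 2). Conversely, $\mathrm{Var}_2=\Omega(\log T)$ is unavoidable, and $\mathrm{Var}_p$ must be polynomial in $T$ for every $p<2$ (Theorem 3).
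- **Gradient variation in any order.** In general-sum games, each player's regret depends only on its own loss sequence, with variation measured between rounds that carry the same label (Theorem 4). The rate is tight in $n$, $K$ and $T$ up to $\sqrt{\log\log T}$ (Theorem 5).
- **Contextual games.** For linear and parametric models, regret is polylogarithmic on every sequence of contexts (Theorem 6).

**Table 1.** Dependence on $T$, the number of labels $K$ and the model dimension $k$, ignoring iterated logarithms. The last three rows show individual regret in general-sum games. Lower bounds are for deterministic algorithms.

| Problem | From earlier methods | This paper |
|---|---|---|
| 2-variation of a no-regret learner | $O(\sqrt T)$ | $\Theta(\log T)$ |
| Recurring games, shared labels | $O(K\log T)$; $O(K)$ for finite games | $O(\sqrt{K\log T})$ |
| Recurring losses, private labels | $O(\sqrt T)$ | $\Theta(\sqrt{K\log T})$ |
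| Contextual games | $O(\sqrt T)$ | $O(\sqrt k\log^{3/2}T)$ |

**Organization.** Section 2 gives the setting and reviews earlier techniques. Section 3 characterizes negative terms, and Section 4 builds stable learners. Sections 5 and 6 treat recurring and contextual games, and Section 7 concludes. The appendices contain all proofs.

## 2 Preliminaries

### 2.1 Notation, Assumptions, and Definitions

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $T\ge16$. The notation $\tilde O$ hides logarithmic factors.

**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $D$, and $\|g_t\|,\|m_t\|\le G$ for all $t$.

Let $E_t=\sum_{s\le t}\|g_s-m_s\|^2$. By convexity, it suffices to bound the linearized regret.

**Definition 1 (Optimistic Algorithm).** A deterministic algorithm is *optimistic with constant $A\ge1$* if, for all sequences $g_t,m_t\in\mathbb R^d$, bounded or not, all $t\le T$ and all $u\in\mathcal X$,
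$$\sum_{s\le t}\langle g_s,x_s-u\rangle\le AD\sqrt{G^2+E_t}. \tag{2.1}$$
It is *continuous* if $x_t$ is a continuous function of $m_t$ when the past is fixed.

We treat $A$ as an absolute constant. The standard example is optimistic online gradient descent (OOGD):
$$x_t=\Pi[\hat x_t-\eta_tm_t],\qquad \hat x_{t+1}=\Pi[\hat x_t-\eta_tg_t],\qquad \eta_t=D/\sqrt{G^2+E_{t-1}}.$$

**Lemma 1.** For every $G>0$, OOGD is continuous and optimistic with constant $3$.

**Definition 2 (Crossings).** Given a sequence and $\xi>0$, put $\tau_0=1$. Let $\tau_{l+1}$ be the first $t>\tau_l$ with $\|x_t-x_{\tau_l}\|\ge\xi$. Each completed stretch $(\tau_l,\tau_{l+1}]$ is a *$\xi$-crossing*, and $N_\xi$ denotes their number.

Clearly $\xi^pN_\xi\le\mathrm{Var}_p$. We use the scales $\xi_j=2^{-j}D$ for $j\in[J]$, where $J=\lceil\log_2T\rceil+2$.

### 2.2 Review of Existing Approaches

**Consecutive Movement.** The method of Yu and Zhao (2026) rests on the three-point identity. For any points $y_0,\dots,y_l,u\in\mathcal X$, that identity telescopes to
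$$\sum_{k=1}^{l}\langle y_k-y_{k-1},y_k-u\rangle\ge\frac12\sum_{k=1}^{l}\|y_k-y_{k-1}\|^2-\frac{D^2}2. \tag{2.2}$$
They apply it to consecutive decisions and bound the sum of the two regrets in zero-sum games. For individual regret, Farina et al. (2022) and Soleymani et al. (2025) slow a learner down as its regret becomes negative, which bounds consecutive movement in self-play. Our phase schedule in Section 4 is a black-box form of that idea.

**Pathwise Martingale Inequalities.** Martingale inequalities are dual to deterministic inequalities (Beiglböck and Nutz, 2014). In online learning, this duality has been applied to the gradient sequence (Rakhlin and Sridharan, 2017). We apply it to the learner's decisions.

## 3 A General Method for Negative Terms

Suppose that an algorithm is given $g_t+\gamma c_t$ in place of $g_t$, where $c_t$ depends on $x_{1:t}$. The true regret is the algorithm's regret minus $\gamma\sum_t\langle c_t,x_t-u\rangle$. We therefore look for corrections that make this sum large.

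**Definition 3 (Movement Functional).** A movement functional is a map $\Psi:\bigcup_{t\le T}\mathcal X^t\to[0,\infty)$ that is continuous on each $\mathcal X^t$ and does not decrease when a point is appended. Its *martingale value* is $\mathfrak m(\Psi)=\sup\mathbb E\,\Psi(M_{1:T})$, where the supremum is over $\mathcal X$-valued martingales.

**Proposition 1.** Let $\Psi$ be a movement functional and $C>\mathfrak m(\Psi)$. There are uniformly bounded, nonempty, convex sets $H_t(x_{1:t})\subset\mathbb R^d$, with closed graphs, that have the following property. For every decision sequence and all choices $h_t\in H_t(x_{1:t})$, the corrections $c_t=h_{t-1}-h_t$ with $h_0=0$ satisfy
$$\sum_{s\le t}\langle c_s,x_s-u\rangle\ge\Psi(x_{1:t})-C\qquad\text{for all }t\le T,\ u\in\mathcal X. \tag{3.1}$$
Conversely, if bounded measurable corrections $c_t(x_{1:t})$ satisfy (3.1) on all sequences, then $C\ge\mathfrak m(\Psi)$.

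*Proof Sketch.* Summation by parts turns the left side into $\sum_s\langle h_s,x_{s+1}-x_s\rangle$, with $u$ in the role of $x_{t+1}$. This is the gain of a trader who holds the position $h_s$ while the price follows the learner's decisions. Backward induction and the minimax theorem show that the capital needed to cover $\Psi$ is its martingale value. ∎

**A Toy Example.** Martingale increments are orthogonal, so $\Psi=S_T$ has $\mathfrak m(\Psi)\le D^2$. By (2.2), a valid correction is $c_t=2(x_t-x_{t-1})$. This is the correction of Yu and Zhao.

The 2-variation can exceed $S_T$ by a factor of $\sqrt T$, but its martingale value is barely larger.

**Lemma 2.** $\mathfrak m(\mathrm{Var}_2)=O(D^2\log\log T)$, in every dimension.

The iterated logarithm is classical for Brownian motion (Taylor, 1972) and random walks (Lewko and Lewko, 2015). We prove the form that we need with the crossing argument behind Lépingle's inequality (Pisier and Xu, 1988).

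## 4 Stable No-Regret Learning

A negative term does not by itself limit movement, because regret can be negative. We run the correction in phases and double its weight after each one. A completed phase earns enough negative regret to pay for the next. Since regret is at least $-GDT$, only $O(\log T)$ phases can be completed.

**Theorem 1 (Martingale-to-Learner Reduction).** Under Assumption 1, let $\mathcal A$ be a continuous optimistic algorithm, $\Psi$ a movement functional, and $C>\mathfrak m(\Psi)$. There is a deterministic learner with the following properties on every input.

1. For all $t\le T$ and $u\in\mathcal X$,
$$\sum_{s\le t}\langle g_s,x_s-u\rangle\le AD\sqrt{G^2+E_t}+GD. \tag{4.1}$$
2. The rounds split into $O(\log T)$ consecutive phases. The decisions of each phase, without its last decision, have $\Psi<4C$.

**Corollary 1.** Under Assumption 1, there is a deterministic learner that satisfies (4.1) with $A=3$ and has $\mathrm{Var}_2(x_{1:T})=O(D^2\ell_T)$ on every input.

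In particular, this learner makes only $O(D^2\ell_T/\xi^2)$ successive moves of length $\xi$, for all $\xi$ at once. The bound holds however poor the predictions are.

The learner of Theorem 1 uses backward induction and a fixed point, so it is not efficient. Algorithm 1 is an explicit alternative that applies (2.2) along the crossings of every scale. It adds $O(d\log T)$ operations per round.

> **Algorithm 1: Stable Learning with Multi-Scale Corrected Gradient**
>
> **Require:** an optimistic algorithm $\mathcal A$ with constant $A$.
> **Initialize:** $C=(A^2+1)JD^2$ and $\gamma=GD/C$. Start a phase.
>
> For $t=1,\dots,T$:
> 1. Give $m_t$ to $\mathcal A$, play its decision $x_t$, and observe $g_t$.
> 2. If $t$ is the first round of a phase, set $S=0$ and $a_j=x_t$ for all $j\in[J]$.
> 3. Let $I_t=\{j:\|x_t-a_j\|\ge\xi_j\}$ and $c_t=\sum_{j\in I_t}(x_t-a_j)$.
> 4. Give the corrected gradient $g_t+\gamma c_t$ to $\mathcal A$.
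> 5. For each $j\in I_t$, add $\|x_t-a_j\|^2$ to $S$ and then set $a_j=x_t$.
> 6. If $S\ge16C$, end the phase and double $\gamma$. Do not restart $\mathcal A$.

**Theorem 2.** Under Assumption 1, for any optimistic $\mathcal A$, Algorithm 1 satisfies (4.1) and $\mathrm{Var}_2(x_{1:T})=O(D^2\log^2T)$ on every input.

Neither the exponent $2$ nor the factor $\log T$ in Corollary 1 can be improved, even with perfect predictions.

**Theorem 3.** Let $\mathcal X$ be the unit disc and let $T$ be sufficiently large. Suppose that a deterministic learner, given $m_t=g_t$, has regret at most $T^{2/3}$ on all linear losses with $\|g_t\|\le1$. Then for every $\xi\in[T^{-1/6},1/6]$, some such sequence forces $N_\xi=\Omega(\xi^{-2}\log T)$. In particular, the worst-case $\mathrm{Var}_2$ is $\Omega(\log T)$, and the worst-case $\mathrm{Var}_p$ is $\Omega(T^{(2-p)/6})$ for $p<2$.

## 5 Application to Recurring Games

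There are $n$ players. Player $i$ picks $x_{i,t}\in\mathcal X_i$, and $x_t=(x_{1,t},\dots,x_{n,t})$ now denotes the joint profile. The player's loss $f_{i,t}(x)$ is convex in $x_i$, with partial gradient $F_{i,t}(x)=\nabla_{x_i}f_{i,t}(x)$. Before playing, it sees a context $z_{i,t}$. Afterwards it sees only $g_{i,t}=F_{i,t}(x_t)$. Its regret is
$$\mathrm{Reg}^i_T=\max_{u\in\mathcal X_i}\sum_{t=1}^T\big(f_{i,t}(x_t)-f_{i,t}(u,x_{-i,t})\big).$$

**Assumption 2 (Smooth Game).** Each $\mathcal X_i$ is compact and convex with diameter at most $D$. For all $i,t,x,x'$, we have $\|F_{i,t}(x)\|\le G$ and $\|F_{i,t}(x)-F_{i,t}(x')\|\le L\|x-x'\|$.

Call a player *honest* if it runs the learner of Corollary 1, with any predictions of norm at most $G$. Let $\Gamma=\mathrm{Var}_2(x_{1:T})$ be the 2-variation of the joint profile. When everyone is honest,
$$\Gamma\le\sum_{i=1}^n\mathrm{Var}_2(x_{i,1:T})=O(nD^2\ell_T). \tag{5.1}$$
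All bounds below for honest players also hold for Algorithm 1, with $\log^2T$ in place of $\ell_T$.

In this section, player $i$'s context is a label in $[K]$. Let $\pi(t)$ be the latest earlier round with the same label. The player predicts $m_{i,t}=g_{i,\pi(t)}$, or $0$ if the label is new. Its gradient variation along labels is
$$V^\pi_{i,T}=\sum_{t:\ \pi(t)\text{ exists}}\ \sup_x\|F_{i,t}(x)-F_{i,\pi(t)}(x)\|^2 .$$
For $K=1$ this is the usual gradient variation. It vanishes whenever the label determines the loss.

**Theorem 4.** Under Assumption 2, an honest player with these predictions satisfies
$$\mathrm{Reg}^i_T\le3D\sqrt{(K+1)G^2+2V^\pi_{i,T}+2KL^2\Gamma}+GD .$$
If all players are honest, then
$$\mathrm{Reg}^i_T=O\Big(D\sqrt{V^\pi_{i,T}}+GD\sqrt K+LD^2\sqrt{nK\ell_T}\Big).$$

We comment on three aspects of this result.

① **Generality.** The game is general-sum, and the order of the labels is arbitrary. The other players need not know these labels, and their own losses may change in every round.

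② **Robustness.** By (4.1), the regret is $O(GD\sqrt T)$ against arbitrary opponents, with no change of algorithm. The players do not need to know $L$, $n$, $K$ or the variation.

③ **Analysis.** Standard proofs cancel one player's positive terms with the negative terms of the others. Here (5.1) holds unconditionally, so each player faces a separate prediction problem.

The next theorem gives a matching lower bound. Dynamics are *uncoupled* if each player's decision depends on the game only through its own labels and past gradients.

**Theorem 5.** Let $n,K\ge2$ with $nK\le T^{1/6}$, and let $T$ be sufficiently large. Consider deterministic uncoupled dynamics on unit balls in which each player has regret at most $T^{2/3}$ against all linear losses of norm at most $1$. There is a game satisfying Assumption 2 with $G=L=1$ and $D=2$ in which player 1 has $K$ labels, $V^\pi_{1,T}=0$, and
$$\mathrm{Reg}^1_T=\Omega\big(\sqrt{nK\log T}\big).$$

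When the labels are shared and only the sum of regrets matters, the dependence on $T$ disappears. This extends the honest-play bound of Yu and Zhao (2026) from one game to $K$ games.

**Proposition 2.** Under Assumption 2, suppose that all players see the same label in $[K]$ and that it determines the game. Let each player run an optimistic algorithm with the predictions above and the corrected gradient $g_{i,t}+L\sqrt{n/K}\,(x_{i,t}-x_{i,\pi(t)})$. No correction is made at a new label. Then
$$\sum_i\mathrm{Reg}^i_T=O\big(n\sqrt K\,(GD+\sqrt n\,LD^2)\big).$$

## 6 Application to Contextual Games

We now let the contexts range over an arbitrary set, so they need not repeat. The player must predict a function of the context that drifts with the unobserved profile. The next theorem shows that a bound on the 2-variation of the drift is enough.

**Theorem 6.** Under Assumption 2, an honest player $i$ can choose its predictions to achieve the following bounds on every sequence of contexts.

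**(a) Linear model.** Suppose that $z_{i,t}\in\mathbb R^k$, $\|z_{i,t}\|\le1$ and $F_{i,t}(x)=\Theta(x)z_{i,t}$. Here $\Theta$ is an unknown matrix-valued map with $\|\Theta(x)\|_F^2\le kG^2$. Then predictions computable in polynomial time give
$$\mathrm{Reg}^i_T=O\big(D(G+L\sqrt\Gamma)\sqrt k\,\log T\big).$$

**(b) General model.** Let $\varepsilon\in[G/T,G/2]$. Suppose that the player knows a finite set $\mathcal F$ of maps from contexts to vectors. Suppose also that for every profile $x$, some $\varphi\in\mathcal F$ has $\|\varphi(z_{i,t})-F_{i,t}(x)\|\le\varepsilon$ for all $t$. Then
$$\mathrm{Reg}^i_T=O\Big(D(G+L\sqrt\Gamma)\sqrt{\log T\,\log(T|\mathcal F|)}+D\varepsilon\sqrt T\Big).$$

Part (a) covers mixtures of $k$ unknown games whose announced weights change arbitrarily. Under honest play it gives $\tilde O(\sqrt{nk})$. This is optimal up to logarithms, by Theorem 5 with labels encoded as basis vectors.

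Part (b) gives regret bounds against policies. Suppose that the context $z$ is public and that player $j$ takes the action $\Phi_j(z)x_j$, where $x_j\in\mathcal X_j\subset\mathbb R^d$ parametrizes its policy. Linear policies have this form, as do mixtures of $d$ arbitrary policies in a finite game. Then $\mathrm{Reg}^i_T$ is the regret against the best policy.

**Corollary 2.** In this setting, let the losses, as functions of the policy parameters, satisfy Assumption 2 with $G,L,D=\Theta(1)$. Suppose that player $i$ knows the map $(x,z)\mapsto F_i(x;z)$ up to a parameter in the unit ball of $\mathbb R^k$, in which the map is $O(1)$-Lipschitz. If all players are honest, player $i$ can guarantee policy regret $\tilde O\big(\sqrt{n(k+nd)}\big)$ on every sequence of contexts.

No regularity in the context is required, and no player observes another's policy. When all players proceed in this way, the average gain from deviating to any policy is $\tilde O(1/T)$. This is the rate at which play approaches a contextual coarse correlated equilibrium for these policy classes.

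## 7 Conclusion

The negative terms that a gradient correction can supply are exactly those that are bounded on martingales. Taking the 2-variation as the negative term gives no-regret learners whose movement is nearly logarithmic along every subsequence. Fast rates in games then need only that a player's loss be predictable from its context, and the loss may change quickly over time.

Several questions remain. We do not know whether the factor $\log\log T$ is necessary, or whether Corollary 1 can be matched efficiently. The predictor in Theorem 6(b) is not efficient, and our lower bounds do not cover randomized learners.

## AI-use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## Appendix A. Omitted Details in Sections 2 and 3

### A.1 Proof of Lemma 1

The argument is standard. Continuity follows from that of $\Pi$. Put $e_t=\|g_t-m_t\|$, $b_t=\sqrt{G^2+E_t}$ and $\delta_t=\|x_t-\hat x_{t+1}\|\le D$. The optimality conditions of the two projections give
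$$\langle g_t,x_t-u\rangle\le\frac{\|u-\hat x_t\|^2-\|u-\hat x_{t+1}\|^2}{2\eta_t}+e_t\delta_t-\frac{\delta_t^2}{2\eta_t}.$$
Since $\eta_t$ is nonincreasing, the first terms sum to at most $Db_t/2$. The remaining two terms are together at most
$$D\min\Big\{\frac{e_t^2}{2b_{t-1}},e_t\Big\}\le\frac{2De_t^2}{2b_{t-1}+e_t}\le2D(b_t-b_{t-1}).$$
Summing proves (2.1) with $A=3$. ∎

### A.2 Proof of Proposition 1

**Construction.** Fix $\rho>0$ and set $U_{T+1}(x_{1:T},y)=\Psi(x_{1:T})$. For $t=T,\dots,1$, define
$$U_t(x_{1:t})=\min_{\|h\|\le\rho}\ \max_{y\in\mathcal X}\ \big\{U_{t+1}(x_{1:t},y)-\langle h,y-x_t\rangle\big\}, \tag{A.1}$$
and let $H_t(x_{1:t})$ be the set of minimizers. By induction, the inner maximum is jointly continuous in $(x_{1:t},h)$. It is also convex in $h$. Hence $U_t$ is continuous, and $H_t$ has nonempty convex values and a closed graph.

Taking $y=x_t$ shows that $U_t(x_{1:t})\ge U_{t+1}(x_{1:t},x_t)$. Backward induction and the monotonicity of $\Psi$ then give $U_{t+1}(x_{1:t},u)\ge\Psi(x_{1:t})$ for all $u$.

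Write $x_{t+1}=u$. Summation by parts and (A.1) yield
$$\sum_{s\le t}\langle c_s,x_s-u\rangle=\sum_{s\le t}\langle h_s,x_{s+1}-x_s\rangle\ge U_{t+1}(x_{1:t},u)-U_1(x_1)\ge\Psi(x_{1:t})-\max U_1 .$$

**Choice of $\rho$.** It remains to find $\rho$ with $\max U_1\le C$. Apply the minimax theorem to the ball $\{\|h\|\le\rho\}$ and the convex hull of the compact graph of $U_{t+1}(x_{1:t},\cdot)$. This gives
$$U_t(x_{1:t})=\max_\mu\big\{\mathbb E_{y\sim\mu}U_{t+1}(x_{1:t},y)-\rho\|\mathbb E_{y\sim\mu}y-x_t\|\big\},$$
where the maximum is attained by a finitely supported distribution $\mu$.

Start at a maximizer of $U_1$ and use these distributions as transitions. We obtain a process $Y^\rho$ with
$$0\le\max U_1=\mathbb E\,\Psi(Y^\rho_{1:T})-\rho\sum_{t\le T}\mathbb E\big\|\mathbb E[Y^\rho_{t+1}\mid Y^\rho_{1:t}]-Y^\rho_t\big\|.$$
Since $\Psi$ is bounded, the last sum tends to zero as $\rho\to\infty$.

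By compactness, $Y^\rho_{1:T}$ converges in law along a subsequence to some $M_{1:T}$. For every continuous real function $\phi$ and every $t<T$, the limit satisfies $\mathbb E[\phi(M_{1:t})(M_{t+1}-M_t)]=0$. So $M$ is a martingale. Along this subsequence,
$$\limsup\max U_1\le\mathbb E\,\Psi(M_{1:T})\le\mathfrak m(\Psi)<C.$$

**Converse.** Substitute a martingale into (3.1), with $t=T$ and $u=M_T$. Each term on the left has mean zero, so $\mathbb E\,\Psi(M_{1:T})\le C$. ∎

### A.3 Facts about Crossings

**Lemma 3.** Consider a sequence in $\mathcal X$ of length at most $T$.

1. If $s\le t$ and no $\xi$-crossing ends in $(s,t]$, then $\|x_t-x_s\|<2\xi$.
2. $\mathrm{Var}_2\le16\sum_{j\le J}\xi_j^2N_{\xi_j}+D^2$.
3. If the sequence is cut into $r$ consecutive pieces, its 2-variation is at most $(r-1)D^2$ plus the sum of the 2-variations of the pieces.

*Proof.* For (1), both points are at distance less than $\xi$ from the same $x_{\tau_l}$.

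For (2), fix a subsequence. Its increments shorter than $2\xi_J\le D/T$ contribute at most $D^2$ in total. Any other increment, from $s$ to $t$, has length in $[2\xi_j,4\xi_j]$ for some $j\in[J]$. Charge $16\xi_j^2$ to a $\xi_j$-crossing that ends in $(s,t]$, which exists by (1). The intervals $(s,t]$ are disjoint, so no crossing is charged twice.

For (3), at most $r-1$ increments of a subsequence join different pieces. ∎

### A.4 Proof of Lemma 2

Let $M$ be an $\mathcal X$-valued martingale with increments $d_t=M_t-M_{t-1}$. Write $\mathbb E_{t-1}$ for expectation given the past. For a set of rounds $I\subseteq(1,T]$, put
$$\Lambda_I=\sum_{t\in I}\big(\|d_t\|^2+\mathbb E_{t-1}\|d_t\|^2\big).$$
Increments of a bounded martingale between stopping times are orthogonal. Hence
$$\mathbb E\Lambda_{(1,T]}\le2D^2,\qquad \xi^2\,\mathbb EN_\xi\le D^2. \tag{A.2}$$
Let $\lambda=288+8\ln J$. Call a $\xi$-crossing $I$ *fast* if $\Lambda_I\le\xi^2/\lambda$, and let $N'_\xi$ count the fast $\xi$-crossings.

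**Fast crossings are rare.** Condition on the past at $\tau_l$. Following Rakhlin and Sridharan (2017), we reduce to a scalar martingale through a regret bound. From round $\tau_l+1$, run OOGD on the unit ball with gradients $-d_t$, zero predictions and $G^2=\xi^2/\lambda$. Its decisions $w_t$ are predictable. Put $Z_t=\sum_{\tau_l<s\le t}\langle w_s,d_s\rangle$. If the crossing ends at $t$ and is fast, Lemma 1 gives
$$Z_t\ge\|M_t-M_{\tau_l}\|-6\sqrt{2\xi^2/\lambda}\ge\xi/2 .$$

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It implies that $\exp(\theta Z_t-\theta^2\Lambda_{(\tau_l,t]}/2)$ is a supermartingale starting at $1$, as in Bercu and Touati (2008). For $\theta=\lambda/(2\xi)$, a fast crossing makes it at least $e^{\lambda/8}$. By Ville's inequality, this has conditional probability at most $e^{-\lambda/8}$.

Exactly $1+N_\xi$ crossings are started. By (A.2), for $\xi\le D$,
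$$\xi^2\,\mathbb EN'_\xi\le e^{-\lambda/8}\,\xi^2(1+\mathbb EN_\xi)\le2D^2/J. \tag{A.3}$$

**Charging increments.** Fix a subsequence. Its increments shorter than $4\xi_J\le D/T$ contribute at most $D^2$. Any other increment, from $s$ to $t$, has length in $[4\xi,8\xi]$ for some $\xi=\xi_j$. If $\Lambda_{(s,t]}>\xi^2/\lambda$, its square is at most $64\lambda\Lambda_{(s,t]}$.

Otherwise, every single step in $(s,t]$ has length at most $\xi$. Let $\tau$ be the first end of a $\xi$-crossing in $(s,t]$. By Lemma 3(1), $\tau$ exists and $\|M_{\tau-1}-M_s\|<2\xi$. Thus $\|M_t-M_\tau\|\ge\xi$. The next crossing therefore lies inside $(s,t]$ and is fast, and we charge $64\xi^2$ to it.

No crossing is charged twice, so
$$\mathrm{Var}_2(M_{1:T})\le64\lambda\Lambda_{(1,T]}+64\sum_{j\le J}\xi_j^2N'_{\xi_j}+D^2 .$$
By (A.2) and (A.3), the expectation is at most $(128\lambda+129)D^2=O(D^2\log\log T)$. ∎

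## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 1 and Corollary 1

**The learner.** Phase $r=0,1,\dots$ uses the weight $\gamma_r=2^rGD/C$ and a fresh copy of the sets in Proposition 1. It ends at the first round in which its decisions have $\Psi\ge4C$. The algorithm $\mathcal A$ runs throughout without restarts.

Consider round $t$ of phase $r$. Let $y$ list the earlier decisions of the phase, and let $h^-$ be the vector chosen in the previous round of the phase, with $h^-=0$ at its start. Let $a(m)$ be the decision that $\mathcal A$ would make on the prediction $m$. Consider the correspondence
$$(x,h)\ \mapsto\ \big\{a\big(m_t+\gamma_r(h^--h)\big)\big\}\times H_{|y|+1}(y,x)$$
on $\mathcal X\times\{\|h\|\le\rho\}$. It has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(x_t,h)$.

The learner sets $c_t=h^--h$ and gives $\mathcal A$ the prediction $m_t+\gamma_rc_t$. It plays the resulting decision $x_t$ and then gives $\mathcal A$ the gradient $g_t+\gamma_rc_t$.

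**Regret.** The correction appears in both the prediction and the gradient, so $\mathcal A$ sees the original errors $g_t-m_t$. Suppose that $r$ phases have been completed by the end of round $t$. Let $\Psi_q$ be the value reached in phase $q$, with $\Psi_r=0$ if phase $r$ is still empty. By (2.1) and (3.1),
$$\sum_{s\le t}\langle g_s,x_s-u\rangle\le AD\sqrt{G^2+E_t}+\sum_{q\le r}\gamma_q(C-\Psi_q). \tag{B.1}$$
We have $\Psi_q\ge4C$ for $q<r$ and $\Psi_r\ge0$. The last sum is therefore at most
$$GD\big(2^r-3(2^r-1)\big)=GD(3-2^{r+1})\le GD.$$
This proves (4.1).

**Number of phases.** The left side of (B.1) is at least $-GDT$, and $E_t\le4G^2T$. Hence $2^{r+1}\le3+T+A\sqrt{5T}$, so $r=O(\log T)$. The bound on $\Psi$ within each phase follows from the stopping rule. This proves Theorem 1.

**The corollary.** Take OOGD, $\Psi=\mathrm{Var}_2$ and $C=\Theta(D^2\log\log T)$ from Lemma 2. Cut each phase into its last decision and the rest. Lemma 3(3) gives $\mathrm{Var}_2\le(r+1)(4C+2D^2)=O(D^2\ell_T)$. ∎

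### B.2 Proof of Theorem 2

Let $S_q$ be the value of $S$ reached in phase $q$ by round $t$, and let $\gamma_q=2^qGD/C$. Within a phase, the anchor $a_j$ moves exactly at the ends of that phase's $\xi_j$-crossings. Applying (2.2) to each scale, and Cauchy–Schwarz to each $c_s$, gives
$$\sum_{s\in\text{phase }q}\langle c_s,x_s-u\rangle\ge\frac{S_q}2-\frac{JD^2}2,\qquad \sum_{s\in\text{phase }q}\|c_s\|^2\le JS_q .$$
By (2.1) and Minkowski's inequality,
$$\sum_{s\le t}\langle g_s,x_s-u\rangle\le AD\sqrt{G^2+E_t}+\sum_q\gamma_q\Big(AD\sqrt{JS_q}+\frac{JD^2}2-\frac{S_q}2\Big).$$
Since $AD\sqrt{JS_q}\le A^2JD^2+S_q/4$, this implies (B.1) with $\Psi_q=S_q/4$. A phase ends exactly when $\Psi_q\ge4C$. The rest of the argument in Appendix B.1 gives (4.1) and shows that there are $O(\log T)$ phases.

A phase without its last decision has $\sum_j\xi_j^2N_{\xi_j}<16C$. By Lemma 3(2), its 2-variation is at most $256C+D^2=O(D^2\log T)$. Lemma 3(3) completes the proof. ∎

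### B.3 Proof of Theorem 3

We adapt the orthogonal adversary of Abernethy et al. (2008) and Chen et al. (2020). Put $g_1=0$, and let $\tau_l$ be the $\xi$-crossing times of the learner's decisions. Throughout the stretch $(\tau_l,\tau_{l+1}]$, use one unit gradient that is orthogonal to $x_{\tau_l}$ and has nonnegative inner product with $\sum_{s\le\tau_l}g_s$. The last stretch runs until $T$. Each gradient is determined by earlier decisions, so it can be announced as $m_t$.

Let $R_t=\|\sum_{s\le t}g_s\|$. By the choice of signs, $R_t^2$ is at least the sum of the squared lengths of the stretches, truncated at $t$.

The learner's loss is at least $-\xi$ in each round, except at the ends of crossings, where it is at least $-1$. The best fixed point of the disc has total loss $-R_t$. The sequence could be continued with zeros after round $t$, so the regret guarantee implies
$$R_t\le T^{2/3}+\xi t+N_\xi\qquad\text{for all }t\le T .$$

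If $N_\xi>T^{2/3}$, we are done, because $\xi^{-2}\le T^{1/3}$. Otherwise, $R_{2t}\le4\xi t$ whenever $T^{5/6}\le t\le T/2$. Suppose that $(t,2t]$ meets $k$ stretches. Cauchy–Schwarz gives
$$t^2/k\le R_{2t}^2\le16\xi^2t^2 .$$
Since $\xi\le1/6$, at least $k-1\ge1/(32\xi^2)$ crossings end in $(t,2t]$. There are $\Omega(\log T)$ disjoint windows of this form, which proves the bound on $N_\xi$. The last two claims follow by taking $\xi=1/6$ and $\xi=T^{-1/6}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 4

Rounds with a new label contribute at most $KG^2$ to $E_T$. In any other round,
$$\|g_{i,t}-g_{i,\pi(t)}\|^2\le2\sup_x\|F_{i,t}(x)-F_{i,\pi(t)}(x)\|^2+2L^2\|x_t-x_{\pi(t)}\|^2 .$$
The rounds with a given label form a subsequence, so their squared increments sum to at most $\Gamma$. Thus $E_T\le KG^2+2V^\pi_{i,T}+2KL^2\Gamma$. Now apply (4.1) and (5.1). ∎

### C.2 Proof of Theorem 5

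Player 1 plays in $[-1,1]$. Players $2,\dots,n$ play in the unit ball of $\mathbb R^{2T}$ and have a constant label. Each of them has linear losses that depend only on its own decision, so their trajectories do not depend on player 1.

**Forcing movement.** Let $B=\lfloor\frac17\log_8T\rfloor$. Give each player $j\ge2$ its own $B$ consecutive blocks of rounds, of lengths $L_b=8^b\lceil T^{2/3}\rceil$ for $b\in[B]$. All blocks are disjoint. They occupy at most $3nT^{2/3+1/7}\le T$ rounds when $T$ is large.

Outside its blocks, player $j$ has zero loss. In block $b$ its gradient is $-e$, where $e$ is a unit vector orthogonal to all its decisions and gradients before that block.

We claim that $\langle e,x_{j,t}\rangle\ge1/2$ in at least $K$ rounds of the block. Otherwise, the regret against $e$ at the end of the block is at least
$$\frac{L_b-K}2-\sum_{b'<b}L_{b'}\ge\frac{5L_b}{14}-\frac K2>T^{2/3}.$$
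Continuing with zero losses would then contradict the hypothesis.

**Labels and losses of player 1.** In each block, choose $K-1$ of these rounds and give them the labels $1,\dots,K-1$. All other rounds get the label $K$ and zero loss. By the choice of $e$, two rounds with the same label $k<K$ have profiles $x_{-1,t}$ at distance at least $1/2$.

Draw independent uniform signs $\sigma_t$. For a label $k<K$, define the loss
$$f^{(k)}(x)=x_1\sum_{t:\ z_{1,t}=k}\sigma_t\Big(\frac14-\|x_{-1}-x_{-1,t}\|\Big)_+ .$$
The summands are nonzero on disjoint open balls. The partial gradient is therefore $1$-Lipschitz and bounded by $1/4$. Since the label determines the loss, $V^\pi_{1,T}=0$.

**Regret.** In each of the $N=(n-1)(K-1)B$ chosen rounds, player 1 receives the gradient $\sigma_t/4$. This is independent of everything it has seen, so its expected total loss is zero. By Khintchine's inequality,
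$$\mathbb E\,\mathrm{Reg}^1_T=\frac14\,\mathbb E\Big|\sum_{t\text{ chosen}}\sigma_t\Big|\ge\frac14\sqrt{N/2}.$$
Some choice of signs attains this bound. ∎

### C.3 Proof of Proposition 2

Put $\gamma=L\sqrt{n/K}$, $S_i=\sum_t\|x_{i,t}-x_{i,\pi(t)}\|^2$ and $S=\sum_iS_i$. Apply (2.2) to each of the $K$ labels. Together with (2.1) and Minkowski's inequality, this gives
$$\mathrm{Reg}^i_T\le AD\big(G\sqrt{K+1}+L\sqrt S+\gamma\sqrt{S_i}\big)+\frac{\gamma KD^2}2-\frac{\gamma S_i}2 .$$
Sum over $i$ and use
$$nADL\sqrt S\le\frac{\gamma S}4+\frac{(nADL)^2}\gamma,\qquad AD\sqrt{S_i}\le\frac{S_i}4+A^2D^2 .$$
The movement terms cancel, leaving
$$nADG\sqrt{K+1}+\frac{(nADL)^2}{\gamma}+n\gamma D^2\Big(A^2+\frac K2\Big).$$
Substituting $\gamma$ proves the claim. ∎

## Appendix D. Proofs for Section 6

We omit the index $i$ from gradients, contexts and predictions. By (4.1), it suffices to bound $E_T$.

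### D.1 Proof of Theorem 6(a)

**Predictor.** We pass uncertain rounds up a hierarchy of regressions, a device related to that of Auer (2002). Let $W=2\lceil k\log_2(1+T^2)\rceil$ and $Q=\lceil\log_2T\rceil$. Keep buffers of examples at levels $0,\dots,Q-1$. For each buffer, define
$$\Sigma=\frac1TI+\sum_{s\in\text{buffer}}z_sz_s^\top,\qquad \hat g_t=\Big(\sum_{s\in\text{buffer}}g_sz_s^\top\Big)\Sigma^{-1}z_t,\qquad \nu_t=z_t^\top\Sigma^{-1}z_t .$$

Find the lowest level $l$ with $\nu_t\le1$. Predict its $\hat g_t$, projected onto the ball of radius $G$; the projection cannot increase the error. After the round, append $(z_t,g_t)$ to the buffers at levels $0,\dots,l$. If there is no such level, predict $0$ and append the example to every buffer. Empty any buffer that reaches size $W$.

A *window* is the set of rounds that a buffer collects before it is emptied or play ends.

**Few rounds pass every level.** Each round with $\nu_t>1$ at least doubles $\det\Sigma$. Within a window, this determinant grows by a factor of at most $(1+T^2)^k$. So a window contains at most $W/2$ such rounds.

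Let $T_l$ count the rounds that pass all levels below $l$. Then $T_0=T$ and $T_{l+1}\le(T_l/W+1)W/2$. By induction, $T_l\le2^{-l}T+W$. Hence at most $W+1$ rounds pass every level, and they contribute at most $(W+1)G^2$ to $E_T$.

**Error at one level.** Consider the ridge objective $\|\Theta\|_F^2/T+\sum_s\|g_s-\Theta z_s\|^2$ of a buffer. Completing the square shows that appending round $t$ raises its minimum by exactly $\|g_t-\hat g_t\|^2/(1+\nu_t)$ (Zhdanov and Kalnishkan, 2013).

Let $I$ be a window with first round $s$. Evaluating the final objective at $\Theta(x_s)$ gives
$$\sum_{t\in I:\ \nu_t\le1}\|g_t-\hat g_t\|^2\le\frac{2kG^2}T+2WL^2\max_{t\in I}\|x_t-x_s\|^2 .$$
A level has at most $T$ windows, and they span disjoint intervals of time. The maxima therefore sum to at most $\Gamma$. Adding up the levels,
$$E_T\le(W+1)G^2+2Q\big(kG^2+WL^2\Gamma\big)=O\big(k\log^2T\,(G^2+L^2\Gamma)\big).\qquad∎$$

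### D.2 Proof of Theorem 6(b) and Corollary 2

**Predictor.** We combine halving at several scales, as used in contextual search (Liu et al., 2021), with the switching prior of Herbster and Warmuth (1998). Let $r_j=2^{-j}G$, and let $Q\ge0$ be the largest integer with $r_Q\ge2\varepsilon$. Then $r_Q<4\varepsilon$ and $Q\le\log_2T$.

An *expert* is a sequence $(\varphi_1,\dots,\varphi_T)\in\mathcal F^T$, and it forecasts $\varphi_t(z_t)$ at round $t$. The prior draws $\varphi_1$ uniformly and, in each later round, redraws uniformly with probability $1/T$. An expert with $N$ switches has prior mass at least $e^{-1}(T|\mathcal F|)^{-(N+1)}$.

For each $j\in[Q]$, keep the experts whose past forecasts have all been within $r_j$ of the observed gradients. At round $t$, let $Y_j$ be the set of vectors $y$ such that more than half of this surviving mass forecasts within $r_j$ of $y$. Any two points of $Y_j$ are within $r_j$ of a common forecast, so $Y_j$ has diameter at most $2r_j$. Let $Y_0$ be the ball of radius $G$, whose diameter is $2r_0$.

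Predict any point of $Y_0\cap\dots\cap Y_j$, where $j\le Q$ is the largest index for which this intersection is nonempty.

**One round.** Suppose that $j$ is the least index with $g_t\notin Y_j$. Then $g_t\in Y_0\cap\dots\cap Y_{j-1}$, so $m_t$ lies in that set too, and $\|g_t-m_t\|\le2r_{j-1}=4r_j$. In such a round, at most half of the mass at scale $j$ survives. If $g_t$ lies in every $Y_j$, then $\|g_t-m_t\|\le2r_Q\le8\varepsilon$.

**Number of halvings.** Fix $j\in[Q]$ and consider the $r_j/(2L)$-crossings of the joint profile. There are at most $4L^2\Gamma/r_j^2$ of them. Define an expert that, for $\tau_l\le t<\tau_{l+1}$, uses the element of $\mathcal F$ associated with the profile $x_{\tau_l}$. Its error is always at most $\varepsilon+r_j/2\le r_j$, so it always survives. The mass at scale $j$ is therefore halved at most $(1+4L^2\Gamma/r_j^2)\log_2(eT|\mathcal F|)$ times.

Summing over the scales,
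$$E_T\le16\sum_{j=1}^Q\big(r_j^2+4L^2\Gamma\big)\log_2(eT|\mathcal F|)+64\varepsilon^2T .$$
Together with (4.1), this proves part (b).

**The corollary.** Take $\varepsilon=G/T$. The pairs formed by a profile and a model parameter lie in a subset of $\mathbb R^{nd+k}$ of diameter $O(\sqrt n)$. The gradient is $O(1)$-Lipschitz in this pair, uniformly over contexts. A net of radius $\Theta(1/T)$ therefore gives a valid set $\mathcal F$ with $\log|\mathcal F|=O((nd+k)\log(nT))$. Part (b) and (5.1) complete the proof. ∎
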